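\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\gps}{\gamma_{\mathrm{ps}}}
\newcommand{\gsv}{\gamma_{\mathrm{sv}}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{\bf The effective sample size of deep neural networks on Markov chains: lower bounds and matching PAC-Bayes bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
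\maketitle

\noindent\textbf{Abstract}:
Alquier and Kengne proved that deep networks learn from $n$ steps of a Markov chain at least as fast as from $n\gps$ independent observations, where $\gps$ is the pseudo-spectral gap. We determine how far this effective sample size can be raised. Let $\neff$ be the sample size defined by the worst-case variance of a single empirical mean. We prove that every stationary Markov chain satisfies a PAC-Bayes oracle inequality with sample size $\neff$, up to logarithmic factors, and that the resulting rate on composition classes is minimax. In a simple example $n\gps$ is bounded, the singular-value gap gives $\sqrt n$, and $\neff$ is of order $n$. Two further lower bounds mark the limits of this result. First, no estimator guarantees even a constant accuracy with failure probability below $\exp(-C\sqrt{\neff}\log\neff)$. Thus complexity and confidence have different effective sample sizes, and the oracle inequality cannot come from an ordinary Bernstein inequality. Second, for Markov chains of order two, the same variance condition leaves single-index models with the full curse of dimensionality.

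\medskip
\noindent{\em Keywords:} Deep neural networks, minimax lower bounds, nonreversible Markov chains, effective sample size, PAC-Bayes bounds.

\section{Introduction}

One explanation of the success of deep neural networks (DNN) is their ability to exploit compositional structure. Schmidt-Hieber \cite{SH} showed that sparse ReLU networks estimate compositions of H\"older functions at nearly the minimax rate $\phi_n$, whose exponent need not depend on the input dimension. Versions of this result exist for fully connected networks \cite{KL}, for Gibbs posteriors \cite{ST} and for time series \cite{KFK}. Alquier and Kengne \cite{AK} considered a Markov chain whose kernel may change with $n$, and obtained the rate $\phi_{n\gps}$ up to logarithms. Their lower bound matches this rate when $\gps$ stays bounded away from zero. It leaves open which quantity plays the role of the sample size when $\gps$ vanishes.

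\medskip
There is a natural ceiling. A PAC-Bayes bound controls many empirical means at once, so its sample size should not exceed the one, $\neff$, that governs the variance of a single mean. We show that this ceiling is reached, up to logarithmic factors, by every stationary Markov chain. No reversibility, aperiodicity or mixing condition is needed. For classification with the logistic loss, we then prove three lower bounds on the class of chains with $\neff\ge\nu$. The minimax risk is $\phi_\nu$, up to logarithms. The best failure probability at a fixed accuracy is $\exp(-\nu^{1/2+o(1)})$, whereas $\nu$ independent observations would give $e^{-c\nu}$. Finally, if the chain may have order two, the minimax rate for a single-index class deteriorates from $\nu^{-2\beta/(2\beta+1)}$ to $\nu^{-2\beta/(2\beta+d)}$.

\medskip
The proof in \cite{AK} combines Paulin's Bernstein inequality \cite{Pau} with Catoni's PAC-Bayes method \cite{Cat,Alq}. Chatterjee \cite{Cha} introduced the singular-value gap $\gsv\ge\gps/2$ and showed that it determines when empirical means start to converge; see also \cite{Xu}. Bernstein-type inequalities under this gap are due to Huang and Li \cite{HL} and to Zhu \cite{Zhu}. Reversible chains show that a bound depending on $\gsv$ alone cannot give more than order $n\gsv$, and this can be as small as $\sqrt{\neff}$. Another line of work removes the mixing time from the leading term of the risk \cite{ZT,ZTPM}, but keeps it in a burn-in condition and restricts the hypothesis class. The PAC-Bayes bounds of \cite{BA} rely on a regeneration structure. Our bound holds for every prior, and it can give the i.i.d.\ rate from a trajectory that is no longer than the mixing time.

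\medskip
The main difficulty is that Bernstein's inequality with sample size $\neff$ is false. We prove that it becomes true, up to logarithms, after removing one event of small probability, the same for all functions. The reason is that a variance bound prevents the chain from lingering in small sets, and this forces its slow part to have low rank. The exceptional event concerns this low-rank part only. The link between expansion of small sets and the number of slow modes, and the Gaussian rounding with which we exploit it, come from work on reversible chains \cite{ABS,LRTV,LOT,Mic}. We also use martingale approximation through resolvents, in the spirit of \cite{MW}, and a matrix martingale inequality of Tropp \cite{Tro}.

\medskip
Section~\ref{sec:setting} introduces the setting and compares the effective sample sizes. Section~\ref{sec:prior} recalls the estimator. The upper bounds are stated in Section~\ref{sec:oracle} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:proofs} contains the proofs.

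\section{Setting and notations}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive constants that may change from line to line. They are numerical, except in statements about a composition class, where they may depend on that class and on the constant $K$ of Section~\ref{sec:oracle}. They never depend on the sample size or on the transition kernel.

\subsection{Observations and objectives}

We observe $\cD_n=(Z_1,\dots,Z_n)$, where $Z_t=(X_t,Y_t)$ is a stationary process on a standard Borel space, with marginal law $\pi$. Given a loss $\ell$, a predictor $h$ has risk $R(h)=\E\,\ell(h(X_1),Y_1)$ and empirical risk $\widehat R_n(h)=n^{-1}\sum_{t\le n}\ell(h(X_t),Y_t)$. The target $h^*$ minimizes $R$, and
\[
\cE(h)=R(h)-R(h^*),\qquad \widehat\cE_n(h)=\widehat R_n(h)-\widehat R_n(h^*).
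\]
The norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\pi$. We denote by $L^2_0$ the space of centered real functions in $L^2(\pi)$, and we put $S_m(f)=\sum_{t=1}^m f(Z_t)$.

\subsection{Deep networks and function spaces}

The class $\cG=\cG(q,\boldsymbol d,\boldsymbol t,\boldsymbol\beta,\cK)$ of \cite{SH} consists of the functions $g_q\circ\dots\circ g_0:[0,1]^d\to\R$, where $g_i$ maps $[a_i,b_i]^{d_i}$ into $[a_{i+1},b_{i+1}]^{d_{i+1}}$, with $d_0=d$, $d_{q+1}=1$ and $|a_i|,|b_i|\le\cK$. Each coordinate of $g_i$ depends on at most $t_i$ variables and has $\beta_i$-H\"older norm at most $\cK$. Set
\[
\beta_i^*=\beta_i\prod_{j>i}\min(\beta_j,1),\qquad \phi_\nu=\max_{0\le i\le q}\nu^{-2\beta_i^*/(2\beta_i^*+t_i)} .
\]
Let $h_\theta$ be the ReLU network with $L$ hidden layers of width $N\ge d$ and parameter vector $\theta\in[-1,1]^p$, with output clipped to $[-\cK,\cK]$. We write $\cE(\theta)$ for $\cE(h_\theta)$, and likewise for the other risks. We use the following approximation result, from the proof of Theorem~1 in \cite{SH}. If
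\begin{equation}\label{eq:arch}
L=\lceil C_\cG\log\nu\rceil,\qquad N=\lceil C_\cG\,\nu\rceil
\end{equation}
for a large enough constant $C_\cG$, then for each $h^*\in\cG$ there is $\theta^*$ such that
\begin{equation}\label{eq:approx}
\|h_{\theta^*}-h^*\|_\infty^2\le C\phi_\nu,\qquad \#\{i:\theta_i^*\ne0\}\le C\nu\phi_\nu\log\nu .
\end{equation}

\subsection{Markov chains and effective sample size}

For any stationary process, define
\begin{equation}\label{eq:neff}
V_n=\max_{m\le n}\ \sup_{f\in L^2_0,\ \|f\|_2\le1}\E\,S_m(f)^2,\qquad \neff=\min\{n,\ n^2/V_n\}.
\end{equation}
Every empirical mean then has variance at most $\mathrm{Var}_\pi(f)/\neff$. For independent observations, $\neff=n$.

Suppose now that $(Z_t)$ is a Markov chain with kernel $P$, and put $\cL=I-P$. With operators restricted to $L_0^2$, the pseudo-spectral gap and the singular-value gap are
\[
\gps=\sup_{k\ge1}\frac{1-\|P^k\|^2}{k},\qquad \gsv=\inf_{\|g\|_2=1}\|\cL g\|_2 .
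\]
If $\gsv>0$, then $\cL$ is invertible on $L^2_0$, because a contraction and its adjoint have the same fixed vectors. In that case, let $\tau$ be the supremum of $\lim_m \E S_m(f)^2/m$ over the unit ball of $L^2_0$. This is the worst-case integrated autocorrelation time.

\begin{prop}\label{prop:compare}
For every stationary Markov chain, $n\gps\le2n\gsv\le8\neff$. If $\neff\ge16$, then $\gsv>0$ and
\[
\tfrac1{10}\min\{n,\ n/\tau,\ (n\gsv)^2\}\le\neff\le16\min\{n,\ n/\tau,\ (n\gsv)^2\}.
\]
\end{prop}
\noindent The first assertion is due to Chatterjee \cite{Cha}. Related comparisons of finite-time and asymptotic variances appear in \cite{Xu}.

\begin{example}\label{ex:cycle}
Consider seasonal data whose phase drifts. The phase $U_t\in\Z/k\Z$ stays put or advances by one, each with probability $1/2$; this walk is discussed in \cite{Cha}. Given the phases, the $Z_t$ are independent with laws $\mu_{U_t}$, where $\mu_1,\dots,\mu_k$ are arbitrary laws with disjoint supports. Then $(Z_t)$ is a Markov chain. Its operator is normal, and its nonzero eigenvalues are among the numbers $(1+\omega)/2$ with $\omega^k=1$. Since $\mathrm{Re}\,\frac2{1-\omega}=1$ for $\omega\neq1$, we get
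\[
\gps=\sin^2(\pi/k),\qquad\gsv=\sin(\pi/k),\qquad\tau=1 .
\]
For $k\asymp\sqrt n$, this gives $n\gps\asymp1$, $n\gsv\asymp\sqrt n$ and $\neff\asymp n$.
\end{example}

\section{Prior distribution and Gibbs estimator}\label{sec:prior}

Given a prior $\Pi$ on $\theta$ and $\lambda>0$, the estimator $\widehat\theta_\lambda$ is one draw from the Gibbs posterior
\[
\Pi_\lambda(d\theta\mid\cD_n)\propto\exp\big(-\lambda\widehat R_n(\theta)\big)\,\Pi(d\theta).
\]
Probabilities below refer jointly to the sample and to this draw. For networks we take the spike-and-slab prior of \cite{AK}. It draws a size $i\in\{1,\dots,p\}$ with probability proportional to $2^{-i}$, then a uniform set of $i$ active coordinates, and then independent uniform values in $[-1,1]$ for them. The other coordinates are zero. Apart from the clipping of the output, we change only the calibration of $\lambda$.

\section{Oracle inequality and excess risk bounds}\label{sec:oracle}

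\subsection{Oracle inequality}

We use the following assumptions.
\begin{itemize}
\item[(\textbf{A1}):] $(Z_t)$ is a stationary Markov chain, and $\nu$ is a number with $36\le\nu\le\neff$.
\item[(\textbf{A2}):] There is $K>0$ such that, for all $\theta$, the function $f_\theta(x,y)=\ell(h_\theta(x),y)-\ell(h^*(x),y)$ satisfies $\|f_\theta\|_\infty\le K$ and $\|f_\theta\|_2^2\le K\cE(\theta)$.
\item[(\textbf{A3}):] For all $\theta$, $\cE(\theta)\le K\|h_\theta-h^*\|_\infty^2$.
\end{itemize}
When $\|h^*\|_\infty\le\cK$, both (\textbf{A2}) and (\textbf{A3}) hold for the logistic loss, and for the square loss with bounded responses. For $\delta\in(0,1)$ we write throughout
\[
\Lambda=\log(\nu/\delta).
\]
The next theorem is the core of the paper. The event $\Omega$ in it does not depend on $f$.

\begin{thm}\label{thm:bernstein}
There is a numerical constant $C_0\ge1$ such that, under (\textbf{A1}), for every $\delta\in(0,1)$ there is an event $\Omega\in\sigma(\cD_n)$ with $\Pp(\Omega)\ge1-\delta$ and the following property. For all $m\le n$, all bounded centered $f$ and all $\lambda\ge0$ with $\lambda\|f\|_\infty\le\nu/(C_0\Lambda^4)$,
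\[
\E\Big[\one_\Omega\exp\Big(\frac\lambda nS_m(f)\Big)\Big]\le\exp\Big(C_0\Lambda+\frac{C_0\Lambda^{11}\lambda^2\|f\|_2^2}{\nu}\Big).
\]
\end{thm}

The oracle inequality that follows holds for any measurable family of predictors and any prior.

\begin{thm}\label{thm:oracle}
Assume (\textbf{A1}) and (\textbf{A2}), let $\delta\in(0,1)$ and take
\begin{equation}\label{eq:lambda}
\lambda=\frac{\nu}{2C_0K\Lambda^{11}} .
\end{equation}
For every fixed probability measure $\rho$, with probability at least $1-3\delta$,
\[
\cE(\widehat\theta_\lambda)\le3\int\cE\,d\rho+\frac{CK\Lambda^{11}}{\nu}\big(\KL(\rho,\Pi)+\Lambda\big).
\]
\end{thm}

\subsection{Excess risk bound on a composition class}

\begin{thm}\label{thm:rate}
Assume (\textbf{A1})--(\textbf{A3}) and $h^*\in\cG$. Use the architecture \eqref{eq:arch}, the prior of Section~\ref{sec:prior} and $\lambda$ from \eqref{eq:lambda}. With probability at least $1-3\delta$,
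\[
\cE(\widehat\theta_\lambda)\le C\phi_\nu\log^{14}(\nu/\delta).
\]
In particular, the choice $\delta=1/\nu$ gives $\E\,\cE(\widehat\theta_\lambda)\le C\phi_\nu\log^{14}\nu$.
\end{thm}

By Proposition~\ref{prop:compare}, this recovers the rate $\phi_{n\gps}$ of \cite{AK} up to logarithms. In Example~\ref{ex:cycle} with $k\asymp\sqrt n$, that rate does not tend to zero, while Theorem~\ref{thm:rate} gives $\phi_n\log^{14}n$.

\begin{rmrk}
As in \cite{AK}, the calibration needs a known lower bound $\nu$ on the effective sample size. The powers of the logarithm have not been optimized, and they exceed those in \cite{AK}.
\end{rmrk}

\section{Lower bounds}\label{sec:lower}

\subsection{Optimality of the effective sample size}

We begin with a converse for an individual chain. On a finite state space, even a Bernstein inequality for one function at a time cannot have a sample size much larger than $\neff$.

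\begin{prop}\label{prop:converse}
Let the state space be finite, with $\pi_*=\min_z\pi(z)>0$, and let $1\le\nu'\le n$. Suppose that, for all $m\le n$ and all centered $f$,
\begin{equation}\label{eq:single}
\Pp\Big(\frac{|S_m(f)|}n>\frac{\|f\|_2}{\sqrt{\nu'}}+\frac{\|f\|_\infty}{\nu'}\Big)\le\frac{\pi_*}n .
\end{equation}
Then $\nu'\le40\,\neff$.
\end{prop}
\noindent In the other direction, if $\neff\ge36$, Theorem~\ref{thm:bernstein} and Chernoff's bound give \eqref{eq:single} with $\nu'=c\,\neff/\log^{12}(n/\pi_*)$.

\medskip
The remaining lower bounds hold for all estimators, randomized or not. We consider labels $Y_t\in\{-1,1\}$ and the logistic loss $\ell(u,y)=\log(1+e^{-uy})$, so that $\E[Y_t\mid X_t]=\tanh(h^*(X_t)/2)$. For $k\in\{1,2\}$, let $\mathcal P_k(n,\nu)$ be the set of stationary ergodic Markov chains of order at most $k$ such that $X_t$ is uniform on $[0,1]^d$, $h^*\in\cG$ and $\neff\ge\nu$. The corresponding minimax risk is
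\[
\mathcal R_k(n,\nu)=\inf_{\widehat h}\ \sup_{\mathcal P_k(n,\nu)}\E\,\cE(\widehat h).
\]
In the rest of this section, $\cK$ is sufficiently large in terms of the other parameters of $\cG$.

\begin{thm}\label{thm:minimax}
Assume $t_i\le\min(d_0,\dots,d_{i-1})$ for all $i\ge1$. For $36\le\nu\le n$,
\[
c\,\phi_\nu\le\mathcal R_1(n,\nu)\le C\phi_\nu\log^{14}\nu .
\]
\end{thm}
\noindent The lower bound here uses the familiar device of repeating observations; see \cite{BJN} for a related bound in linear regression. It concerns the class $\mathcal P_1(n,\nu)$, and it does not exclude faster rates for particular chains.

\subsection{Complexity and confidence have different sample sizes}

In the oracle inequality of \cite{AK}, the complexity and $\log(1/\delta)$ enter through their sum. Theorem~\ref{thm:oracle} is linear in the complexity but not in $\log(1/\delta)$. Some asymmetry of this kind is unavoidable.

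\begin{thm}\label{thm:confidence}
For $36\le\nu\le n$,
\[
\inf_{\widehat h}\ \sup_{\mathcal P_1(n,\nu)}\Pp\big(\cE(\widehat h)\ge c\big)\ge\exp\big(-C\sqrt\nu\log\nu\big).
\]
The bound already holds for a family of two chains known to the statistician.
\end{thm}

Thus one can select among $\exp(\nu^{1-o(1)})$ predictors at confidence $1-1/\nu$, but not between two at confidence $1-\exp(-\nu^{0.51})$. In particular, Theorem~\ref{thm:bernstein} is false without $\one_\Omega$.

\begin{rmrk}
The exponent $\sqrt\nu$ is sharp up to the logarithm. Theorem~2.4 of \cite{HL} implies $\Pp(|S_n(f)|\ge n\varepsilon)\le2\exp(-cn\gsv\varepsilon^2)$ for centered $f$ with $\|f\|_\infty\le1$, and $n\gsv\ge\sqrt\nu/4$ by Proposition~\ref{prop:compare}. Hence empirical risk minimization over a finite net of $\cG$ attains any fixed accuracy $\varepsilon$ with failure probability at most $C_\varepsilon\exp(-c_\varepsilon\sqrt\nu)$.
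\end{rmrk}

\subsection{Chains of order two}

Definition \eqref{eq:neff} makes sense for any stationary process, so one may ask whether the Markov property matters. One more step of memory is enough to remove the benefit of compositional structure.

\begin{thm}\label{thm:order2}
Let $d\ge2$ and $\beta\ge1$. Take $q=1$, $\boldsymbol d=(d,1,1)$, $\boldsymbol t=(d,1)$ and $\boldsymbol\beta=(d\beta,\beta)$, so that $\phi_\nu=\nu^{-2\beta/(2\beta+1)}$. For $36\le\nu\le n/4$,
\[
c\,\nu^{-2\beta/(2\beta+d)}\le\mathcal R_2(n,\nu)\le C\nu^{-2\beta/(2\beta+d)} .
\]
The lower bound uses only single-index targets $x\mapsto g(w^Tx)$.
\end{thm}
\noindent This is the rate for arbitrary $\beta$-H\"older functions of $d$ variables. Theorem~\ref{thm:rate} still applies to the chain of pairs $(Z_{t-1},Z_t)$, but it then requires the variance bound for functions of pairs.

\section{Proofs of the main results}\label{sec:proofs}

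\subsection{Some technical lemmas}

In this section, a \emph{kernel} is a Markov kernel that leaves $\pi$ invariant. Operators act coordinatewise on vector-valued functions $G$. We put $\|G\|_2^2=\pi(|G|^2)$ and $\Sigma(G)=\pi(GG^T)$. By Jensen's inequality, a kernel increases none of $\|G\|_2$, $\sup|G|$ and $\Sigma(G)$. We shall use the inequality $\langle g,\cL g\rangle\ge0$ and the decomposition
\begin{equation}\label{eq:mart}
S_m(\cL g)=g(Z_1)-g(Z_{m+1})+\mathsf M_m(g),\qquad \mathsf M_m(g)=\sum_{t=1}^m\big(g(Z_{t+1})-Pg(Z_t)\big),
\end{equation}
in which $\mathsf M_m(g)$ is a martingale.

\begin{lem}\label{lem:resolvent}
Let $16\le\nu\le\neff$ and $v=n/\nu$. Then $\cL$ is invertible on $L^2_0$, and for $f\in L^2_0$,
\[
n^{-1}\|\cL^{-1}f\|_2^2+\langle f,\cL^{-1}f\rangle\le8v\|f\|_2^2 .
\]
\end{lem}
\begin{proof}
Let $\|f\|_2=1$ and $r=n/(n+1)$, so that $r^n\le1/2$. Stationarity and the triangle inequality give $\E S_m(f)^2\le\lceil m/n\rceil^2nv$ for all $m$. Expanding $\E S_m(f)^2$ in the covariances $\langle f,P^jf\rangle$, we obtain
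\[
2\langle f,(I-rP)^{-1}f\rangle-1=(1-r)^2\sum_{m\ge1}r^{m-1}\E S_m(f)^2\le(1-r)nv\sum_{i\ge0}(2i+1)r^{ni}\le6v .
\]
Since $v\ge1$ and $(n^{-1}I+\cL)^{-1}=r(I-rP)^{-1}$, we have $\langle f,(n^{-1}I+\cL)^{-1}f\rangle\le4v\|f\|_2^2$ on $L_0^2$. Apply this to $f=g/n+\cL g$:
\[
n^{-1}\|g\|_2^2+\langle g,\cL g\rangle\le\frac{8v}n\big(n^{-1}\|g\|_2^2+\langle g,\cL g\rangle\big)+4v\|\cL g\|_2^2 .
\]
As $8v/n\le1/2$, the left side is at most $8v\|\cL g\|_2^2$. Hence $\gsv>0$, and the claim follows.
\end{proof}

For the rest of this subsection, fix $\nu\ge36$ and $\delta\in(0,1)$. We consider a stationary chain for which $\cL$ is invertible on $L^2_0$ and
\begin{equation}\label{eq:H}
\langle f,\cL^{-1}f\rangle\le9\|f\|_2^2,\qquad\|\cL^{-1}f\|_2\le4\sqrt\nu\,\|f\|_2\qquad(f\in L^2_0).
\end{equation}
The general case will be reduced to this one by random thinning. Let $\epsilon=e^{-4\Lambda}$, and let $M$ be the smallest power of two with $M\ge2\nu+4\Lambda$. Then $M\le C\nu\Lambda$ and $M\le e^{2\Lambda}$. For $T>0$, define the kernel $A_T=(I+T\cL)^{-1}$. It satisfies
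\begin{equation}\label{eq:series}
TA_T=\sum_{j\ge0}\Big(\frac T{1+T}\Big)^{j+1}P^j .
\end{equation}

\begin{lem}\label{lem:small}
Assume \eqref{eq:H}.
\begin{itemize}
\item[(i)] If $36\le T\le8\sqrt\nu$ and $f\ge0$, then $\|A_Tf\|_2^2\le\frac12\|f\|_2^2+64\nu T^{-2}\|f\|_1^2$.
\item[(ii)] If $T\ge8\sqrt\nu$, then $A_T$ has norm at most $1/2$ on $L^2_0$.
\item[(iii)] If $\pi(B)\le1/M$, then $\E\exp(S_M(\one_B)/700)\le2$.
\end{itemize}
\end{lem}
\begin{proof}
Let $f\in L^2_0$ and $g=TA_Tf$. From $f=g/T+\cL g$ we get $\|\cL g\|_2\le\|f\|_2$. By \eqref{eq:H}, $\|g\|_2\le4\sqrt\nu\|f\|_2$, which proves (ii). Moreover, $\langle f,g\rangle=\|g\|_2^2/T+\langle g,\cL g\rangle\le(16\nu/T+9)\|f\|_2^2$. Adding back the mean, we find for every $f\in L^2(\pi)$ that
\begin{equation}\label{eq:form}
T\langle f,A_Tf\rangle\le T\|f\|_1^2+(9+16\nu/T)\|f\|_2^2 .
\end{equation}

For (i), note that $\|A_Tf\|_2^2\le\langle f,A_Tf\rangle$, because $f=A_Tf+T\cL A_Tf$. For $f\ge0$, the left side of \eqref{eq:form} increases with $T$, by \eqref{eq:series}. Apply \eqref{eq:form} at $T'=64\nu/T\ge T$ and divide by $T$. The coefficient of $\|f\|_2^2$ is $9/T+1/4\le1/2$.

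For (iii), let $f,g\ge0$ be supported on $B$, with unit norms. By positivity and \eqref{eq:form},
\[
M\langle f,A_Mg\rangle\le M\langle f+g,A_M(f+g)\rangle\le4(M\pi(B)+25)\le104 .
\]
By \eqref{eq:series}, the positivity-preserving operator $\mathsf T=\one_B\sum_{j=1}^{M-1}P^j\one_B$ therefore has norm at most $104e\le300$. Expanding the product gives
\[
\E\prod_{t\le M}\Big(1+\frac{\one_B(Z_t)}{600}\Big)\le1+M\sum_{i\ge1}600^{-i}\langle\one_B,\mathsf T^{i-1}\one_B\rangle\le2 .
\]
Finally, $e^{1/700}\le1+1/600$.
\end{proof}

The next lemma turns a scalar inequality such as (i) into a pointwise bound on vector-valued functions. That bound does not depend on their dimension.

\begin{lem}\label{lem:flat}
Let $k\ge1$, and let $A$ be a kernel such that $\|Af\|_2^2\le\frac12\|f\|_2^2+k\|f\|_1^2$ for all $f\ge0$. Put $\eta=1/(4+8\log(8k))$ and $m_0=\lceil3/\eta\rceil$, and let $m\ge1$.
\begin{itemize}
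\item[(i)] If $G$ has values in $\R^D$ and $\Sigma(G)\preceq I$, there is $G'$ with $\sup|G'|\le\sqrt{32k}$ and $\|A^mG-G'\|_2\le e^{-m\eta/2}\sqrt D$.
\item[(ii)] On $L^2_0$ we have $A^m=\mathsf K+\mathsf R$, with $\operatorname{rank}\mathsf K\le512km$ and $\|\mathsf R\|\le2^{-\lfloor m/m_0\rfloor}$.
\end{itemize}
\end{lem}
\begin{proof}
Write $G=|G|U$ with $|U|=1$. Put $w=(|G|-\sqrt{32k})_+$ and $F=wU$. We claim that
\begin{equation}\label{eq:contract}
\|AF\|_2^2\le(1-\eta)\|F\|_2^2 .
\end{equation}
To prove it, we may assume $w\neq0$ and rescale $w$ so that $\|w\|_2=1$. Let $s=2\log(8k)$, let $\zeta$ be a standard Gaussian vector in $\R^D$, and set
\[
f_\zeta(x)=w(x)\exp\big(\sqrt s\,\zeta^TU(x)-s\big),\qquad\varrho(x,y)=U(x)^TU(y).
\]
Then $\E f_\zeta(x)f_\zeta(y)=w(x)w(y)e^{-s(1-\varrho(x,y))}$. In particular, $\E\|f_\zeta\|_2^2=1$.

Since $\Sigma(G)\preceq I$ and $|G|^2>32k$ on $\{w>0\}$, we have $\int_{\{w>0\}}\varrho(x,y)^2\pi(dy)\le1/(32k)$ for every $x$. Use $e^{-s(1-\varrho)}\le e^{-s/2}+4\varrho^2$, and $2w(x)w(y)\le w(x)^2+w(y)^2$ on $\{w>0\}^2$. This yields
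\[
\E\|f_\zeta\|_1^2\le\frac1{8k}+\frac4{32k}=\frac1{4k},\qquad\text{and hence}\qquad\E\|Af_\zeta\|_2^2\le\frac34 .
\]
For a lower bound, let $\mu(dx,dy)=\int A(z,dx)A(z,dy)\pi(dz)$, whose marginals are $\pi$. Put $\chi=\|AF\|_2^2=\int w(x)w(y)\varrho\,d\mu$. Then $\chi\le\int w(x)w(y)\,d\mu\le1$, so
\[
\E\|Af_\zeta\|_2^2\ge\int w(x)w(y)\big(1-s(1-\varrho)\big)d\mu\ge\chi-s(1-\chi).
\]
The two bounds give $(1+s)(1-\chi)\ge1/4$, which is \eqref{eq:contract}.

Before rescaling, $\|F\|_2$ is the $L^2$ distance from $G$ to the set of functions bounded by $\sqrt{32k}$, and it is at most $\sqrt D$. The function $A(G-F)$ belongs to this set. So \eqref{eq:contract} shows that applying $A$ multiplies the distance by at most $e^{-\eta/2}$. As $\Sigma(AG)\preceq I$, we can iterate, and (i) follows.

For (ii), consider the spectral subspace of $(A^{m_0})^*A^{m_0}$ on $L^2_0$ associated with $[1/4,1]$. If $G$ consists of $D$ orthonormal functions from it, then (i) gives
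\[
\sqrt D/2\le\|A^{m_0}G\|_2\le\sqrt{32k}+\sqrt D/4 ,
\]
so $D\le512k$. Hence $A^{m_0}=\mathsf K_1+\mathsf R_1$ with $\operatorname{rank}\mathsf K_1\le512k$ and $\|\mathsf R_1\|\le1/2$. By telescoping, $A^{im_0}-\mathsf R_1^i$ has rank at most $512ki$. Take $i=\lfloor m/m_0\rfloor$ and multiply by $A^{m-im_0}$.
\end{proof}

We can now describe the solutions of the Poisson equation. Up to a negligible error, each is a short-time average plus a linear form in one fixed bounded function $G$.

\begin{lem}\label{lem:structure}
Assume \eqref{eq:H}. There are a kernel $\bar A$, a number $\alpha\in[1,C\Lambda^2]$, an integer $D\le C\nu\Lambda^2$, a linear map $a:L^2_0\to\R^D$ of norm at most $2$, and an $\R^D$-valued function $G$ with $\sup|G|\le C\Lambda^3\sqrt\nu$, such that
\begin{equation}\label{eq:structure}
\|\cL^{-1}f-\alpha\bar Af-a(f)^TG\|_2\le\epsilon\|f\|_2\qquad(f\in L^2_0).
\end{equation}
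Moreover, the increments $\Delta_t=G(Z_{t+1})-G(Z_t)$ satisfy $\E\Delta_t\Delta_t^T\preceq25I$.
\end{lem}
\begin{proof}
Let $T_j=36\cdot2^j$, and let $J$ be the first index with $T_J>8\sqrt\nu$. Then $1\le J\le C\Lambda$. Put $Q_j=A_{T_j}^m$, where $m=\lceil C_1\Lambda^2\rceil$ and $C_1$ is a large numerical constant. For $j<J$, Lemma~\ref{lem:small}(i) allows us to apply Lemma~\ref{lem:flat} to $A_{T_j}$, with $k=64\nu/T_j^2\in[1,\nu]$. The factors $e^{-m\eta/2}$, $2^{-\lfloor m/m_0\rfloor}$ and $2^{-m}$ are all at most $\epsilon_1=2e^{-cC_1\Lambda}$.

By Lemma~\ref{lem:flat}(ii), $Q_0f=a(f)^Tb+\mathsf Rf$ on $L^2_0$. Here $\|\mathsf R\|\le\epsilon_1\le1$, the vector $b$ consists of $D\le512\nu m$ orthonormal centered functions, and $|a(f)|\le2\|f\|_2$. (If $\mathsf K=0$, take $D=1$, $a=0$ and $b=0$.) On $L^2_0$ we have
\[
\cL^{-1}(I-A_T^i)=T\sum_{l=1}^iA_T^l ,
\]
which is $iT$ times a kernel. So $\cL^{-1}(I-Q_0^2)=\alpha\bar A$ with $\alpha=72m$, and $\cL^{-1}(I-Q_j)=mT_j\bar A_j$, for some kernels $\bar A$ and $\bar A_j$. With $b_j=Q_j\cdots Q_0b$, we get
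\[
\cL^{-1}f=\alpha\bar Af+a(f)^TG^*+\cL^{-1}Q_0\mathsf Rf,\qquad
G^*:=\cL^{-1}b_0=\sum_{j<J}mT_{j+1}\bar A_{j+1}b_j+\cL^{-1}b_J .
\]
For $j<J$, Lemma~\ref{lem:flat}(i) provides $b_j'$ with $\sup|b'_j|\le\sqrt{2048\nu}/T_j$ and $\|b_j-b_j'\|_2\le\epsilon_1\sqrt D$. Lemma~\ref{lem:small}(ii) gives $\|b_J\|_2\le\epsilon_1\sqrt D$. Define
\[
G=\sum_{j<J}mT_{j+1}\bar A_{j+1}b'_j .
\]
Then $\sup|G|\le2Jm\sqrt{2048\nu}$ and $\|G-G^*\|_2\le Cm\sqrt{\nu D}\,\epsilon_1$. For $C_1$ large enough, the last quantity and $4\sqrt\nu\,\epsilon_1$ are both at most $\epsilon/4$. This proves \eqref{eq:structure}.

Finally, let $e$ be a unit vector and $g=e^TG^*$. Since $\|\cL g\|_2\le1$, \eqref{eq:H} gives $\E(g(Z_2)-g(Z_1))^2=2\langle g,\cL g\rangle\le18$. Hence $\E(e^T\Delta_t)^2\le(\sqrt{18}+\epsilon/2)^2\le25$.
\end{proof}

\begin{lem}[Tropp \cite{Tro}]\label{lem:tropp}
Let $(\mathsf X_i)$ be a finite adapted sequence of integrable positive semidefinite $D\times D$ matrices, and let $\E_{i-1}$ denote conditional expectation given the past. For $\kappa,x>0$ and $\vartheta\in(0,1]$, the event
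\[
\max_i\|\mathsf X_i\|\le\kappa\quad\text{and}\quad\Big\|\sum_i\mathsf X_i\Big\|>(1+\vartheta)\Big\|\sum_i\E_{i-1}\mathsf X_i\Big\|+\frac{\kappa x}\vartheta
\]
has probability at most $De^{-x}$.
\end{lem}
\begin{proof}
Replacing $\mathsf X_i$ by $\mathsf X_i\one\{\|\mathsf X_i\|\le\kappa\}$ decreases the conditional means. So we may assume $\mathsf X_i\preceq I$ and $\kappa=1$. By convexity, $e^{\vartheta\mathsf X_i}\preceq I+(\vartheta+\vartheta^2)\mathsf X_i$, so $\log\E_{i-1}e^{\vartheta\mathsf X_i}\preceq(\vartheta+\vartheta^2)\E_{i-1}\mathsf X_i$. Under this condition, Lemma~2.1 of \cite{Tro} states that
$\operatorname{tr}\exp\big(\vartheta\sum_{i\le j}\mathsf X_i-(\vartheta+\vartheta^2)\sum_{i\le j}\E_{i-1}\mathsf X_i\big)$
is a supermartingale in $j$, started at $D$. Apply Markov's inequality.
\end{proof}

The exceptional event is the one on which $G$ has a large quadratic variation.

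\begin{lem}\label{lem:qv}
In the setting of Lemma~\ref{lem:structure}, let $\Gamma(z)=\E[\Delta_t\Delta_t^T\mid Z_t=z]$. For $W=C\nu\Lambda^{11}$ with $C$ large enough, the event
\[
\Omega'=\Big\{\Big\|\sum_{t\le M}\big(\Gamma(Z_t)+\Delta_t\Delta_t^T\big)\Big\|\le W\Big\}
\]
has probability at least $1-2\epsilon$.
\end{lem}
\begin{proof}
Choose $H=C\nu\Lambda^6\ge4\sup|G|^2$. Then $\operatorname{tr}\Gamma\le H$ and $\pi(\Gamma)\preceq25I$. Apply \eqref{eq:structure} to each entry of $\Gamma_0=\Gamma-\pi(\Gamma)$. This gives $\cL^{-1}\Gamma_0=\Psi+\Psi'$, where $\Psi$ is the entrywise image of $\Gamma_0$ under $f\mapsto\alpha\bar Af+a(f)^TG$, and the Frobenius norm of $\Psi'$ has $L^2$ norm at most $\epsilon H$. For a unit vector $e$, the function $e^T\Gamma_0e$ is bounded by $H$ and has $L^2$ norm at most $5\sqrt H$. By linearity, $\|\Psi\|\le(\alpha+5)H$ everywhere. For integers $T\le M$, put
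\[
\Phi_T=\sum_{s=0}^{T-1}P^s\Gamma=T\pi(\Gamma)+(I-P^T)\Psi+(I-P^T)\Psi' .
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:Phi}
\pi(\|\Phi_T\|>\kappa)\le4\epsilon^2,\qquad\kappa:=25M+(2\alpha+11)H\le C\nu\Lambda^8 .
\end{equation}

Let $J'=\log_2M\le C\Lambda$. For $0\le j\le J'$, set
\[
\Xi_j=\sum_{0\le i<M2^{-j}}\Phi_{2^j}(Z_{i2^j+1}).
\]
These sums have fewer than $2M$ terms altogether. By \eqref{eq:Phi}, all the terms have norm at most $\kappa$, outside an event of probability at most $8M\epsilon^2\le\epsilon$. Group the terms of $\Xi_j$ in consecutive pairs. By the Markov property,
\[
\E\big[\Phi_{2^j}(Z_t)+\Phi_{2^j}(Z_{t+2^j})\mid Z_1,\dots,Z_t\big]=\Phi_{2^{j+1}}(Z_t),
\]
so the conditional means of the pairs add up to $\Xi_{j+1}$. Apply Lemma~\ref{lem:tropp} with the bound $2\kappa$, with $\vartheta=1/J'$, and with $x=\log((J'+1)D/\epsilon)\le C\Lambda$. Apply it once more to the matrices $\Delta_t\Delta_t^T$, with the bound $H$ and $\vartheta=1$. Outside a further event of probability at most $\epsilon$,
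\[
\|\Xi_j\|\le(1+1/J')\|\Xi_{j+1}\|+2\kappa xJ'\quad(j<J'),\qquad\Big\|\sum_{t\le M}\Delta_t\Delta_t^T\Big\|\le2\|\Xi_0\|+Hx .
\]
Since $\|\Xi_{J'}\|\le\kappa$, we obtain $\|\Xi_0\|\le3\kappa(1+2xJ'^2)\le C\nu\Lambda^{11}$. It remains to note that $\Xi_0=\sum_{t\le M}\Gamma(Z_t)$.
\end{proof}

\begin{lem}\label{lem:exp}
Assume \eqref{eq:H} and put $\varepsilon_0=10^{-5}\alpha^{-2}\ge c\Lambda^{-4}$. For all $m\le M$ and all centered $f$ with $\|f\|_\infty\le\varepsilon_0$,
\[
\E\big[\one_{\Omega'}e^{S_m(f)}\big]\le C\exp(CW\|f\|_2^2).
\]
\end{lem}
\begin{proof}
Fix $m$ and $\sigma>0$. Let $\mathcal F$ be the set of centered functions with $\|f\|_\infty\le\varepsilon_0$ and $\|f\|_2\le\sigma$. Let $\Theta<\infty$ be the supremum over $\mathcal F$ of the left side. We shall bound $\Theta$ in terms of itself.

For $f\in\mathcal F$, put $a=a(f)$, $g_1=\alpha\bar Af$, $g_2=a^TG$ and $r=f-\cL g_1-\cL g_2$. Then $|a|\le2\sigma$, $\|g_1\|_\infty\le\alpha\varepsilon_0\le10^{-5}$, $\|g_1\|_2\le\alpha\sigma$ and $\|r\|_2\le2\epsilon\sigma$. The set $B=\{|r|>\sigma/\sqrt M\}$ thus has measure at most $4\epsilon^2M\le1/M$. We have $(\cL g_2)^2\le a^T\Gamma a$ by Jensen's inequality, and $|y|\le10^{-4}+2500y^2$ for all real $y$. Therefore
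\[
|r|\le\sigma/\sqrt M+\one_B/2100+2500\,a^T\Gamma a .
\]
Now apply \eqref{eq:mart} to $g_1$ and $g_2$. The boundary terms and $\sigma\sqrt M$ are at most $C+CW\sigma^2$, since $\sup|G|^2$ and $M$ are at most $CW$. Hence, on $\Omega'$,
\begin{equation}\label{eq:three}
S_m(f)\le C+CW\sigma^2+\mathsf M_m(g_1)+\mathsf M_m(g_2)+S_M(\one_B)/2100 .
\end{equation}

Let $\E_t$ denote expectation given $Z_1,\dots,Z_t$. The increments $\xi_t=a^T(\Delta_t-\E_t\Delta_t)$ of $\mathsf M_m(g_2)$ satisfy $\xi_t^2+\E_t\xi_t^2\le3a^T(\Delta_t\Delta_t^T+\Gamma(Z_t))a$. As in \cite{BT}, the inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that $\exp\big(3\mathsf M_m(g_2)-\frac92\sum_{t\le m}(\xi_t^2+\E_t\xi_t^2)\big)$ has mean at most one. It follows that
\begin{equation}\label{eq:M2}
\E\big[\one_{\Omega'}e^{3\mathsf M_m(g_2)}\big]\le e^{54W\sigma^2}.
\end{equation}

The increments of $6\mathsf M_m(g_1)$ are bounded by one. So, with $\psi=36P(g_1^2)$, the variable $\exp(6\mathsf M_m(g_1)-S_m(\psi))$ has mean at most one. Moreover,
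\[
0\le\psi\le36\alpha^2\varepsilon_0^2\le\varepsilon_0,\qquad\|\psi\|_2\le36\alpha^2\varepsilon_0\sigma\le\sigma,\qquad\pi(\psi)\le36\alpha^2\sigma^2 .
\]
Thus $\psi-\pi(\psi)\in\mathcal F$. By the Cauchy--Schwarz inequality and $\alpha^2M\le CW$,
\begin{equation}\label{eq:M1}
\E\big[\one_{\Omega'}e^{3\mathsf M_m(g_1)}\big]\le\big(\E\big[\one_{\Omega'}e^{S_m(\psi)}\big]\big)^{1/2}\le e^{CW\sigma^2}\Theta^{1/2}.
\end{equation}
Apply H\"older's inequality with three equal exponents to \eqref{eq:three}, and use \eqref{eq:M2}, \eqref{eq:M1} and Lemma~\ref{lem:small}(iii). Taking the supremum over $f$ gives $\Theta\le Ce^{CW\sigma^2}\Theta^{1/6}$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bernstein}}

Let $u=\nu/n$, and let $(\iota_t)_{t\ge1}$ be independent Bernoulli variables of mean $u$, independent of the chain. The observations $Z_t$ with $\iota_t=1$ form a stationary Markov chain $(Z'_i)_{i\ge1}$ with kernel $P'=uP(I-(1-u)P)^{-1}$. On $L^2_0$,
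\[
(I-P')^{-1}=(1-u)I+u\cL^{-1}.
\]
By Lemma~\ref{lem:resolvent}, the quadratic form of this operator is at most $9\|f\|_2^2$, and its norm is at most $1+\sqrt{8\nu}$. So $P'$ satisfies \eqref{eq:H}.

Let $\Omega'$ be the event of Lemma~\ref{lem:qv} for $(Z_i')$, and let $\Omega''=\Omega'\cap\{\sum_{t\le n}\iota_t\le M\}$. Chernoff's bound gives $\Pp(\sum_{t\le n}\iota_t>M)\le e^{2\nu-M}\le\epsilon$, so $\Pp(\Omega'')\ge1-3\epsilon$. Define
\[
\Omega=\big\{\Pp(\Omega''\mid\cD_n)\ge1-1/(4\nu)\big\}.
\]
By Markov's inequality, $\Pp(\Omega^c)\le12\nu\epsilon\le\delta$.

Put $\varphi=\lambda f/\nu$. For $C_0$ large, $\|\varphi\|_\infty\le\varepsilon_0$. Given $\cD_n$, the variable $\Upsilon=\sum_{t\le m}\iota_t\varphi(Z_t)$ has mean $\bar\Upsilon=\lambda S_m(f)/n$ and variance at most $\nu$. By $e^y\ge1+y$ and the Cauchy--Schwarz inequality, we have on $\Omega$
\[
\E\big[\one_{\Omega''}e^{\Upsilon-\bar\Upsilon}\mid\cD_n\big]\ge\Pp(\Omega''\mid\cD_n)-\E\big[(\Upsilon-\bar\Upsilon)(1-\one_{\Omega''})\mid\cD_n\big]\ge1-\frac1{4\nu}-\frac12\ge\frac14 .
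\]
On $\Omega''$, the variable $\Upsilon$ equals $\sum_{i\le j}\varphi(Z'_i)$ for some $j\in\{0,\dots,M\}$. Lemma~\ref{lem:exp} therefore yields
\[
\E\big[\one_\Omega e^{\bar\Upsilon}\big]\le4\E\big[\one_{\Omega''}e^{\Upsilon}\big]\le C(M+1)\exp\big(CW\lambda^2\|f\|_2^2/\nu^2\big).
\]
Since $M\le e^{2\Lambda}$ and $W=C\nu\Lambda^{11}$, the theorem follows. \qed

\subsection{Proofs of Theorems \ref{thm:oracle} and \ref{thm:rate}}

Apply Theorem~\ref{thm:bernstein} to $\pm(f_\theta-\pi(f_\theta))$. By (\textbf{A2}) and \eqref{eq:lambda},
\[
\E\big[\one_\Omega\exp\big(\pm\lambda(\widehat\cE_n(\theta)-\cE(\theta))\big)\big]\le\exp\big(C_0\Lambda+\lambda\cE(\theta)/2\big).
\]
Let $\mathsf Z=\int e^{-\lambda\widehat\cE_n}d\Pi$. As $\Omega$ does not depend on $\theta$, Fubini's theorem and Jensen's inequality give
\[
\E\big[\one_\Omega\,\mathsf Z\,e^{\lambda\cE(\widehat\theta_\lambda)/2}\big]\le e^{C_0\Lambda},\qquad
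\E\Big[\one_\Omega\exp\Big(\lambda\int\big(\widehat\cE_n-\tfrac32\cE\big)d\rho\Big)\Big]\le e^{C_0\Lambda}.
\]
Apply Markov's inequality to both, and use the variational bound $-\log\mathsf Z\le\lambda\int\widehat\cE_n\,d\rho+\KL(\rho,\Pi)$. With probability at least $1-3\delta$,
\[
\frac\lambda2\cE(\widehat\theta_\lambda)\le\frac{3\lambda}2\int\cE\,d\rho+\KL(\rho,\Pi)+2(C_0+1)\Lambda .
\]
This proves Theorem~\ref{thm:oracle}.

For Theorem~\ref{thm:rate} we localize the prior as in \cite{ST,AK}. The activations in layer $l$ are bounded by $(N+1)^l$, and induction on the layers gives
\[
\|h_\theta-h_{\theta'}\|_\infty\le(L+1)(N+1)^{L+1}\max_i|\theta_i-\theta_i'| .
\]
Take $\theta^*$ from \eqref{eq:approx}, and a nonempty set $\mathcal I$ of at most $C\nu\phi_\nu\log\nu$ coordinates containing its support. Let $1/r=\nu(L+1)(N+1)^{L+1}$. Let $\rho$ be the prior conditioned on having active set $\mathcal I$ and on $\max_i|\theta_i-\theta_i^*|\le r$. Then $\KL(\rho,\Pi)\le\#\mathcal I\,\log(4p/r)\le C\nu\phi_\nu\log^3\nu$, and $\int\cE\,d\rho\le C\phi_\nu$ by (\textbf{A3}). Since $\nu\phi_\nu\ge1$, Theorem~\ref{thm:oracle} gives the first claim. The second follows from $\cE(\theta)\le K$. \qed

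\subsection{Proofs of Propositions \ref{prop:compare} and \ref{prop:converse}}

For $g\in L^2_0$ we have $k\|\cL g\|_2\ge\|(I-P^k)g\|_2\ge\frac12(1-\|P^k\|^2)\|g\|_2$, so $\gps\le2\gsv$. Suppose $\gsv>0$, let $f\in L^2_0$ have unit norm, and put $g=\cL^{-1}f$. Then
\[
\E S_m(f)^2\le2\sum_{k=1}^m\langle f,(I-P^k)g\rangle\le4m/\gsv .
\]
As $\gsv\le2$, this gives $\neff\ge n\gsv/4$. The increments of $\mathsf M_m(g)$ have variance $\|g\|_2^2-\|Pg\|_2^2=2\langle f,g\rangle-1$. By \eqref{eq:mart}, $\tau$ is the supremum of this quantity, and $V_n\le2n\tau+8\gsv^{-2}$. Conversely, Lemma~\ref{lem:resolvent} with $\nu=\neff$ gives $\tau\le16n/\neff$ and $\gsv^{-2}\le8n^2/\neff$. This proves Proposition~\ref{prop:compare}.

For Proposition~\ref{prop:converse}, let $f$ be centered with $\|f\|_2=1$, and let $B=\{|f|>\sqrt{\nu'}\}$. Then $\pi(B)\le1/\nu'$ and $|\pi(f\one_{B^c})|\le1/\sqrt{\nu'}$. Apply \eqref{eq:single} to the centered versions of $f\one_{B^c}$ and $\one_B$. With probability at least $1-2\pi_*/n$, we have $|S_m(f\one_{B^c})|\le4n/\sqrt{\nu'}$ and $S_m(\one_B)\le3n/\nu'$. On this event, the Cauchy--Schwarz inequality gives
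\[
S_m(f)^2\le32n^2/\nu'+6nS_m(f^2)/\nu' .
\]
In all cases $S_m(f)^2\le n^2/\pi_*$. Hence $\E S_m(f)^2\le38n^2/\nu'+2n\le40n^2/\nu'$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bound is Theorem~\ref{thm:rate}. For the lower bound, we use the i.i.d.\ result established in the proof of Theorem~5.2 of \cite{AK}: under our assumptions on $\cG$, the minimax excess logistic risk from $m$ independent observations with uniform design is at least $c\phi_m$.

Let the chain draw a fresh observation from $\pi$ with probability $u=\min(1,2\nu/n)$, and repeat its current state otherwise. Then $V_n\le n(2/u-1)$, so $\neff\ge\nu$. The law of the refresh times does not depend on $h^*$. The expected number of draws is at most $3\nu$, so with probability at least $1/2$ there are at most $6\nu$ of them. Given such refresh times, an estimator is a function of $\lfloor6\nu\rfloor$ independent observations. Hence $\mathcal R_1(n,\nu)\ge c\phi_{\lfloor6\nu\rfloor}/2\ge c'\phi_\nu$. \qed

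\subsection{Proof of Theorem \ref{thm:confidence}}

The conditional logistic risk is convex, and its second derivative is bounded below on $[-\cK,\cK]$. So $\cE(h)\ge c\|\bar h-h^*\|_2^2$, where $\bar h$ is $h$ clipped to this interval. If $\cE_0,\cE_1$ are the excess risks for two targets $h_0,h_1\in\cG$ under the uniform design, then for every $h$,
\begin{equation}\label{eq:two}
\cE_0(h)+\cE_1(h)\ge c\|h_0-h_1\|_2^2 .
\end{equation}
Take $h_0=0$. Let $h_1$ be a fixed nonzero smooth function of $x_1$, with values in $[0,1]$, that vanishes for $x_1\le3/4$. Both belong to $\cG$, because the later layers can copy the first coordinate.

Put $w=\lfloor n/(6\sqrt\nu)\rfloor\ge1$ and $k=4w$. Let $(U_t)$ be the stationary chain on $\Z/k\Z=\{0,\dots,k-1\}$ that restarts from the uniform law with probability $1/n$, and advances by one otherwise. Given $(U_t)$, draw the $Z_t$ independently, with $X_t$ uniform on the slab $\{\lfloor kx_1\rfloor=U_t\}$ and $Y_t$ from the logistic model with target $h_0$ or $h_1$. This defines two stationary ergodic Markov chains with uniform design.

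To bound $V_n$, write a centered function as $f=f_1+f_2$, where $f_1$ is its conditional mean given $U_t$. Conditional independence gives $\E S_m(f)^2=\E S_m(f_1)^2+m\|f_2\|_2^2$. Given the restart times, the sums of $f_1$ over the stretches between restarts are independent and centered. Each is at most $k\|f_1\|_2$ in absolute value, since complete turns contribute zero. The expected number of stretches is at most two. Thus $V_n\le\max(2k^2,n)\le n^2/\nu$, and both chains belong to $\mathcal P_1(n,\nu)$.

Cover the first $n$ transitions by $\lceil n/w\rceil\le12\sqrt\nu+1$ consecutive windows of length $w$. Consider the event that $U_1<w$ and that each window contains exactly one restart, which lands in $\{0,\dots,w-1\}$. Each window meets this requirement independently, with probability
\[
\frac w{4n}\Big(1-\frac1n\Big)^{w-1}\ge\frac1{96\sqrt\nu}.
\]
So the event has probability at least $\exp(-C\sqrt\nu\log\nu)$. On it, $U_t<3w$ for all $t\le n$, so $h_1$ vanishes at every observed input. The conditional law of $\cD_n$ is then the same in both models. By \eqref{eq:two}, in one of them $\cE(\widehat h)\ge c\|h_1\|_2^2/2$ with conditional probability at least $1/2$. \qed

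\subsection{Proof of Theorem \ref{thm:order2}}

Let $k=\lceil\nu^{1/(2\beta+d)}\rceil$.

\medskip\noindent\emph{Lower bound.}
We use a family of targets with small covariance, as in lower bounds for linear estimators \cite{DLM}, and we store the index of the target in pairs of consecutive inputs.

Put $a=k^{-\beta}/2$ and $Q=2k^d$. Enumerate the functions $\pm a\cos(2\pi\omega^Tx)$, $\omega\in\{1,\dots,k\}^d$, as $(\mu_j)_{j\in\Z/Q\Z}$, and let $h_j=2\operatorname{artanh}\mu_j$. Then $h_j=g_1\circ g_0$, with $g_0(x)=\omega^Tx/(dk)$ and $g_1(s)=\pm2\operatorname{artanh}(a\cos(2\pi dks))$. The $i$-th derivative of $g_1$ is bounded by $C_iak^i$, so its $\beta$-H\"older norm is bounded uniformly in $k$. Hence $h_j\in\cG$. Also $\|h_j\|_2^2\ge2a^2$. Let $\pi_j$ be the law of $(X,Y)$ with uniform design and target $h_j$.

Let $(U_t)_{t\in\Z}$ be independent and uniform on $\Z/Q\Z$. Let $(J_t)$ be a stationary sequence in the same set, independent of $(U_t)$. Given both, draw the $Z_t$ independently as follows. The input $X_t$ is uniform among the points whose first coordinate has first base-$Q$ digit $U_t$ and second digit $U_{t-1}+J_t$. The label $Y_t$ has mean $\mu_{J_t}(X_t)$. Given $(J_t)$ alone, $Z_t$ has law $\pi_{J_t}$, and $Z_s,Z_t$ are independent whenever $|s-t|\ge2$.

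In model $\Pp_j$, we set $J_t=j$ for all $t$. Then $(Z_t)$ is a one-dependent Markov chain with target $h_j$. It has $V_n\le3n$, so $\neff\ge\nu$.

In model $\Pp_\circ$, the index $J_t$ is redrawn uniformly with probability $1/(2n)$ at each step, and kept otherwise. The pair $(J_t,U_t)$ can be read from $(X_{t-1},X_t)$, so $(Z_t)$ is an ergodic Markov chain of order two. Under its marginal law $\pi_\circ$, the label is a fair coin independent of the input, so the target is $0$. Let $f$ be centered with unit norm in $L^2(\pi_\circ)$. Then $\pi_j(f)=\langle f,y\mu_j(x)\rangle$, and the functions $\sqrt2\,y\cos(2\pi\omega^Tx)$ are orthonormal. For $|s-t|\ge2$, Bessel's inequality gives
\[
|\E_\circ f(Z_s)f(Z_t)|=|\E_\circ\,\pi_{J_s}(f)\pi_{J_t}(f)|\le\frac1Q\sum_j\pi_j(f)^2\le\frac{a^2}{2k^d}\le\frac1{8\nu}.
\]
Hence $V_n\le3n+n^2/(8\nu)\le n^2/\nu$. All these models therefore belong to $\mathcal P_2(n,\nu)$.

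Under $\Pp_\circ$, with probability at least $1/2$ the index is not redrawn during the sample. So the laws of $\cD_n$ satisfy $\Pp_\circ\ge(2Q)^{-1}\sum_j\Pp_j$. By \eqref{eq:two}, every estimator satisfies
\[
2\,\E_\circ\cE_\circ(\widehat h)+\frac1Q\sum_j\E_j\cE_j(\widehat h)\ge\frac1Q\sum_j\E_j\big[\cE_\circ(\widehat h)+\cE_j(\widehat h)\big]\ge ca^2\ge c'\nu^{-2\beta/(2\beta+d)} .
\]

\noindent\emph{Upper bound.}
Since $\beta\ge1$, the regression function $\mu=\tanh(h^*/2)$ has a $\beta$-H\"older norm that is bounded uniformly over $\cG$. Let $(e_i)$ be an orthonormal basis of the piecewise polynomials of degree at most $\lceil\beta\rceil$ on the grid of mesh $1/k$. It has at most $Ck^d$ elements. Estimate each coefficient of $\mu$ by $n^{-1}\sum_{t\le n}Y_te_i(X_t)$, which is unbiased and has variance at most $1/\nu$. The resulting estimator $\widehat\mu$ satisfies $\E\|\widehat\mu-\mu\|_2^2\le C(k^{-2\beta}+k^d/\nu)$. Clip $\widehat\mu$ to $[-\tanh(\cK/2),\tanh(\cK/2)]$ and set $\widehat h=2\operatorname{artanh}\widehat\mu$. This map is Lipschitz on that interval, and $\cE(\widehat h)\le\|\widehat h-h^*\|_2^2/8$. The upper bound follows. \qed

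\begin{thebibliography}{99}\small
\bibitem{Alq} P. Alquier. User-friendly introduction to PAC-Bayes bounds. \emph{Found. Trends Mach. Learn.} 17 (2024).
\bibitem{AK} P. Alquier and W. Kengne. Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv preprint, October 2024.
\bibitem{ABS} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62 (2015).
\bibitem{BA} I. Banerjee and P. Alquier. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.
\bibitem{BT} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18 (2008).
\bibitem{BJN} G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.
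\bibitem{Cat} O. Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.
\bibitem{Cha} S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.
\bibitem{DLM} D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18 (1990).
\bibitem{HL} D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.
\bibitem{KL} M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49 (2021).
\bibitem{KFK} D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time series models. \emph{Bernoulli} 31 (2025).
\bibitem{LOT} J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61 (2014).
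\bibitem{LRTV} A. Louis, P. Raghavendra, P. Tetali and S. Vempala. Many sparse cuts via higher eigenvalues. \emph{STOC}, 2012.
\bibitem{MW} M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.} 28 (2000).
\bibitem{Mic} L. Miclo. On hyperboundedness and spectrum of Markov operators. \emph{Invent. Math.} 200 (2015).
\bibitem{Pau} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20 (2015).
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48 (2020). Correction, with D. Vu, \emph{Ann. Statist.} 52 (2024).
\bibitem{ST} M. F. Steffen and M. Trabs. A PAC-Bayes oracle inequality for sparse neural networks. arXiv:2204.12392.
\bibitem{Tro} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16 (2011). arXiv:1101.3039.
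\bibitem{Xu} R. Xu. Singular-value gap of nonreversible Markov processes. arXiv:2606.01683.
\bibitem{Zhu} J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
\bibitem{ZT} I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269.
\bibitem{ZTPM} I. Ziemann, S. Tu, G. J. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
\end{thebibliography}
\end{document}
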